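\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,mathtools,amssymb,amsthm,float,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\an}{\mathrm{an}}

\title{\textbf{Causal Discovery in Multivariate Extremes\\ under Unreliable Propagation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tail-based methods usually orient causal edges by assuming that an extreme cause always produces an extreme effect. We study heavy-tailed structural equation models with random edge gains that may vanish, so that extremes propagate only some of the time. Tail prediction risk can then favour the wrong direction, and neither the exponent measure nor the causal tail coefficients determine the direction of a single edge. We show that direction is nevertheless identified, by the extremes that fail to spread. A contained extreme at an effect leaves the law of its causes unchanged, whereas a contained extreme at a cause makes its effects stochastically smaller. This \emph{containment asymmetry} identifies the ancestral relation from the copula for linear, max-linear and other homogeneous mechanisms. It needs no faithfulness or genericity condition, and it allows latent common shocks that act reliably or have a noisy proxy. For max-linear networks on $p$ nodes with unknown innovation and gain laws, a greedy rank-based algorithm recovers the ancestral relation from $n=O(\log p)$ observations in $O(np^2+p^3)$ operations. Without latent nodes it recovers the exact graph. Given bounds on signal strength, the guarantee is uniform over depth, out-degree and gain laws, and the order $\log p$ is optimal.
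\end{abstract}

\noindent\textit{Keywords:} Containment asymmetry, Latent common shocks, Random max-linear networks.

\section{Introduction}

Large shocks do not always travel. A reservoir may absorb one flood and pass on the next, and a loss at one firm reaches a counterparty only if a position happens to be open. In such systems a causal link raises the chance of a downstream extreme without guaranteeing it. We ask whether the direction of these links can still be learned from extremes.

Work on directed models for extremes follows two lines. The \emph{asymmetry line} uses the fact that a large shock reaches every descendant. This underlies identification in max-linear models \citep{GK18,GKL21} and their noisy versions \citep{BK21}, in linear models \citep{Gnecco21}, and in homogeneous models \citep{RB26,Routh26}. \citet{BFW25} allow random mechanisms, and obtain directions when an extreme parent always has a non-zero effect. The \emph{conditional independence line} \citep{EGR25} uses Markov properties of the tail limit, which determine a graph only up to Markov equivalence. Max-linear models with randomly failing edges were studied probabilistically by \citet{KS22}. For binary cascades observed without times, \citet{HC19} recover undirected structure.

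Our starting point is the proposal of \citet{LC26} that, in the tail, an effect is easier to predict from its cause than the cause is from the effect. They prove this for two nodes with a fixed max-linear coefficient. Their multivariate guarantee assumes a separation of population risks and concerns a global score minimizer, and they leave the analysis of their greedy search open. We find that prediction asymmetry can be reversed by an arbitrarily small probability of failed transmission. No other functional of the exponent measure can replace it, because the two directions can have the same exponent measure.

One step in their bivariate proof points to a different source of information. When the effect is extreme through its own innovation, the cause keeps its ordinary law. Now consider the opposite event, in which the cause is extreme and the effect is not. The edge must then have failed, so the effect has also lost the ordinary input that it receives from the cause, and it is \emph{smaller} than usual. A shock that stays contained thus acts as a knock-out experiment on the nodes that it reaches. The signal lies in the non-extreme values observed during an extreme, which the exponent measure discards.

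We develop this observation in three steps. First, we show that the copula determines the ancestral relation for a large class of homogeneous mechanisms with random gains (Theorem~\ref{thm:ident}). Second, for max-linear networks we prove that a greedy algorithm finds this relation from $O(\log p)$ observations, even with latent common shocks (Theorem~\ref{thm:anc}). The thresholds do not grow with $p$, so a single observation may contain many large shocks. Third, without latent nodes we recover every edge at the same rate (Theorem~\ref{thm:dag}). To our knowledge these are the first results that orient all edges of a heavy-tailed model without reliable transmission. With fixed coefficients they give a polynomial-time procedure for the max-linear model of \citet{LC26} whose separation conditions are proved from the model. The consistency results of \citet{Gnecco21}, \citet{Routh26} and \citet{BuK26} are for fixed coefficients and a fixed number of nodes.

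Section~\ref{sec:ident} treats identifiability, Section~\ref{sec:method} describes the procedure, and Section~\ref{sec:theory} states its guarantees. Section~\ref{sec:concl} discusses limitations. All proofs are in the appendices.

\section{Identifiability via Containment Asymmetry}\label{sec:ident}

\subsection{Recursive Extremal SEMs with Random Gains}

Consider a finite directed acyclic graph (DAG) whose nodes are variables of interest $V$, proxies $P$, and latent nodes. Latent nodes have no parents. Proxies have no children and only latent parents. We observe the $p\ge2$ nodes in $V\cup P$ and know the set $P$, which may be empty. We write $\pa(j)$ and $\an(j)$ for the parents and strict ancestors of $j$. The structural equation model (SEM) is
\begin{equation}\label{eq:sem}
X_j=f_j\bigl(\epsilon_j,(C_{ij}X_i)_{i\in\pa(j)}\bigr).
\end{equation}
The gains $C_{ij}\ge0$ are unobserved and are drawn afresh for each observation. An edge is \emph{reliable} if $C_{ij}>0$ almost surely.

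\begin{assumption}[Recursive extremal SEM with random gains]\label{ass:sem}
The innovations $\epsilon_j$ and the vectors $(C_{ij})_{i\in\pa(j)}$ are mutually independent, and for some $\alpha>0$:
\begin{enumerate}
\item[(i)] $f_j$ is continuous, non-decreasing and homogeneous of order one on the non-negative orthant, and equals one at each coordinate unit vector;
\item[(ii)] $\epsilon_j>0$ has a density, and $x^\alpha\PP(\epsilon_j>x)\to\lambda_j\in(0,\infty)$;
\item[(iii)] $0<\EE C_{ij}^\alpha<\infty$ for every edge;
\item[(iv)] each latent node has a reliable edge into a proxy, or has only reliable edges.
\end{enumerate}
\end{assumption}

Condition (i) covers sums, maxima, $\ell_r$ norms, and a maximum of the parents plus noise. We say that the gains are \emph{independent} if those entering the same node are independent too. Given the gains, $X_j$ is a homogeneous function of the innovations, so its level sets are null and its distribution function $F_j$ is continuous. Put
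\[
U_j=F_j(X_j),\qquad Y_j=1/(1-U_j).
\]
Inequalities between vectors, or between a vector and a number, are read coordinatewise.

\subsection{Failure of Existing Asymmetries}

With $Z_j=\log Y_j-\log u$, the tail prediction risk of \citet{LC26} is
\[
R^\star_{j\mid i}(u)=\inf_{a,b\in\mathbb R}\EE\bigl[\,|Z_j-\max(Z_i,a)-b|\bigm| Z_i>0\bigr].
\]
The causal tail coefficient of \citet{Gnecco21} is $\Gamma_{ij}=\lim_{u\to\infty}\EE[U_j\mid Y_i>u]$.

\begin{proposition}[One unreliable edge]\label{prop:fail}
Let $X_1=\epsilon_1$ and $X_2=\max(CX_1,\epsilon_2)$, with unit Fr\'echet innovations. Let $C=0$ with probability $q<1$ and $C=c>0$ otherwise, and put $\omega=1/\{1+c(1-q)\}$.
\begin{enumerate}
\item[(a)] $R^\star_{2\mid1}(u)/\log u\to\min(q,1-q)$ and $R^\star_{1\mid2}(u)/\log u\to\min(\omega,1-\omega)$.
\item[(b)] If $q>0$, the model with edge $2\to1$, failure probability $\omega$ and non-zero gain $1/(cq\omega)$ gives $(Y_1,Y_2)$ the same exponent measure.
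\item[(c)] If $q>0$, then $\Gamma_{12}<\Gamma_{21}$ for large $c$, and $\Gamma_{12}=\Gamma_{21}$ for some $c$.
\end{enumerate}
\end{proposition}

For $q=0$, part (a) shows that the backward risk, which \citet{LC26} bound away from zero, diverges. For every $q>0$, however, backward prediction is the easier task when $c$ is small enough or large enough. This already happens at $c=0.6$ and $q=1/3$. The reversal in (b) is an instance of the time-change formula of \citet{BS09}. By (c), a model and its mirror image can have the same causal tail coefficients.

\subsection{Global Identifiability}

Let $G_{sj}$ be the value of $X_j$ when $\epsilon_s=1$ and all other innovations are zero. Then $G_{ss}=1$, and $H_s=\{j:G_{sj}>0\}$ is the random set reached from $s$ along edges with positive gain. For a set of nodes $H$, let $\PP^H$ be the law of the model obtained by deleting $H$ and conditioning the gains on $C_{hl}=0$ for all edges with $h\in H$ and $l\notin H$. With independent gains this conditioning has no effect.

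\begin{lemma}[Contained extremes are knock-outs]\label{lem:ko}
Under Assumption~\ref{ass:sem}, for a node $k$, a set $B\not\ni k$ and $x\in(0,\infty)^B$,
\[
\lim_{w\to\infty}w^\alpha\PP(X_k>w,\ X_B\le x)=\sum_{H\ni k,\ H\cap B=\emptyset}\nu_k(H)\,\PP^H(X_B\le x),
\]
where $\nu_k(H)=\sum_s\lambda_s\EE[G_{sk}^\alpha;H_s=H]$ and terms with $\nu_k(H)=0$ are omitted.
\end{lemma}

For fixed coefficients the deletion never affects $X_B$, and the lemma reduces to the ancestral tail mixture of \citet{BuK26}. With unreliable edges the deletion is what reveals direction.

\begin{definition}[Indifference]
A set $B$ of observed nodes is \emph{indifferent} to $k\notin B$ if, for some $c>0$,
\begin{equation}\label{eq:indiff}
\lim_{u\to\infty}\PP(U_B\le t\mid Y_k>u)=c\,\PP(U_B\le t)\qquad\text{for all }t\in(0,1)^B.
\end{equation}
\end{definition}

Thus an extreme at $k$ can occur without an extreme in $B$, and when it does, $B$ behaves as usual. Call $B$ \emph{ancestral} if it contains $P$ and every observed parent of its members.

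\begin{theorem}[Identifiability via containment asymmetry]\label{thm:ident}
Under Assumption~\ref{ass:sem}, let $k\in V$ and $P\subseteq B\subseteq(V\cup P)\setminus\{k\}$.
\begin{enumerate}
\item[(a)] If $B$ is ancestral, it is indifferent to $k$.
\item[(b)] If the gains are independent and $k$ is an ancestor of a node of $B$, then $B$ is not indifferent to $k$. The limit in \eqref{eq:indiff} is either zero, or proportional to the distribution function of a law that is stochastically smaller than, and different from, that of $U_B$.
\item[(c)] If there are no latent nodes, $B\cup\{k\}$ is ancestral and $B$ is not, then $B$ is not indifferent to $k$.
\end{enumerate}
Consequently, the observed copula determines the ancestral relation on $V$ among models with independent gains. It also does so among models without latent nodes, whatever the dependence between gains entering the same node.
\end{theorem}

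The case of a zero limit in (b) is the classical asymmetry of reliable propagation. The other case is the new one. A single criterion covers both, so it is not necessary to know which edges are reliable.

\section{Methodology}\label{sec:method}

Theorem~\ref{thm:ident} conditions on all of $B$ being non-extreme, which almost never happens when $B$ is large. We therefore replace $B$ by one target node and a small set chosen greedily. The procedure uses constants $K,\kappa,\delta,M,u$, fixed in Section~\ref{sec:theory}, and $N,c_1,c_2$, fixed in Appendix~\ref{app:dag}. A hat means that the law of $U$ is replaced by the empirical law of the ranks divided by $n+1$.

\subsection{Ancestor Recovery in the Tail Domain}

A huge shock can be attenuated to ordinary size on its way to $j$. This raises $X_j$ and can hide the knock-out effect at a given threshold. A given attenuation matters only over a bounded range of log-thresholds, so we average over thresholds and define
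\begin{equation}\label{eq:Q}
Q_k(E)=\frac1{\log u}\int_1^u\PP(E\mid Y_k>t)\frac{dt}{t}
=\EE\Bigl[\frac{\min(Y_k,u)-1}{\log u};E\Bigr].
\end{equation}
For a set $D$ of observed nodes, let
\[
\mu_{kj}(D)=Q_k(Y_j\le M,\ Y_D\le M),\qquad
\beta_{kj}(D)=Q_k(Y_j\le2,\ Y_D\le M).
\]
The ratio $\beta_{kj}/\mu_{kj}$ is the chance that $X_j$ lies below its median during a contained extreme at $k$. Each $k$ carries a current set $D_k$, and we say that $j$ \emph{passes against} $k$ if
\begin{equation}\label{eq:test}
\hat\mu_{kj}(D_k)\ge\frac1{2K^2}\quad\text{and}\quad
\hat\beta_{kj}(D_k)\le\frac{1+\kappa}2\,\hat\mu_{kj}(D_k).
\end{equation}

The set $D_k$ screens out shocks that arise upstream. \citet{BT26} use non-extreme ``safeguard'' variables in this way to estimate causal effects. Here the safeguards are selected from the data, and proxies are simply eligible for selection. As in the greedy neighbourhood search of \citet{Bresler15}, a bounded potential limits the number selected.

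\subsection{Edge Recovery from a Causal Order}

Suppose that there are no latent nodes, and label $V$ in a causal order. Divide $[0,1]$ into $N$ equal intervals. Let $g_{j,I}$ be the conditional mean of $U_j$ given the product cell containing $U_I$, and put
\[
r_j(I)=\EE(U_j-g_{j,I})^2,\qquad s_{ij}(I)=\EE[(U_i-g_{i,I})U_j].
\]
We screen candidate parents with $s_{ij}(\pa(i))$ and prune them with the prediction risk $r_j$. This stage uses the whole sample.

\subsection{The Proposed Algorithm}

\begin{algorithm}[H]
\caption{Causal discovery from contained extremes}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Ancestor stage.} Start with an empty list $A$, and $D_k=\widehat\an(k)=\emptyset$ for $k\in V$.
\WHILE{$A\ne V$}
\FOR{$k\in V$}
\STATE Let $\mathcal C_k=P\cup\{a\in A\setminus\{k\}:k\notin\widehat\an(a)\}$.
\STATE While some $a\in\mathcal C_k$ has $\hat Q_k(Y_a>M,\ Y_{D_k}\le M)>\delta$, add $a$ to $D_k$.
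\ENDFOR
\STATE Choose $j\in V\setminus A$ that passes against all $k\in V\setminus(A\cup\{j\})$. Stop if none exists.
\STATE Let $\widehat\an(j)$ be the union of $\{k\}\cup\widehat\an(k)$ over the $k\in A$ against which $j$ fails.
\STATE Append $j$ to $A$.
\ENDWHILE
\STATE \textbf{Edge stage.} Label $V$ in the order of $A$.
\FOR{$j=1,\dots,|V|$}
\STATE $I_j=\{i<j:\hat s_{ij}(\widehat\pa(i))>c_1/2\}$.
\STATE $\widehat\pa(j)=\{i\in I_j:\hat r_j(I_j\setminus\{i\})-\hat r_j(I_j)>c_2/2\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Properties}\label{sec:theory}

We now take $f_j=\max$ in \eqref{eq:sem}, with all innovations and gains independent. Then $G_{sj}$ is the largest product of gains along a path from $s$ to $j$, and $X_j=\max_s\epsilon_sG_{sj}$. Let $\tilde G_{ij}$ be the largest such product over paths from $i$ to $j$ with at least two edges, or zero if there is none. Put $S_j=\sum_sG_{sj}$.

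\begin{assumption}[Signal strength]\label{ass:signal}
For constants $K\ge3$ and $0<\theta\le1/2$:
\begin{enumerate}
\item[(i)] each innovation has a density $\varphi_s$ on $(0,\infty)$ with
\[
K^{-1}z^{-2}\one\{z\ge1\}\le\varphi_s(z)\le\min(1,z^{-2});
\]
\item[(ii)] $\EE S_j\le K$ for every node $j$;
\item[(iii)] $\PP(C_{ij}\ge\tilde G_{ij}+\theta)\ge\theta$ for every edge $i\to j$ within $V$;
\item[(iv)] each latent node $s$ has $C_{sa}\ge\theta$ almost surely, either for some proxy $a$ or for all its children $a$.
\end{enumerate}
\end{assumption}

Condition (i) holds for the unit Fr\'echet, unit Pareto and half-Cauchy laws. Other tail indices reduce to one by a power transformation, which preserves ranks and max-linearity. Condition (ii) says that a fixed share of the extremes at each node originates there. Condition (iii) is a quantitative form of minimality, since an edge with $C_{ij}\le\tilde G_{ij}$ almost surely can be deleted without changing $X$. Nothing else is required of the gain laws. Constant, intermittent and unbounded gains may coexist, and there is no explicit bound on depth, out-degree or the number of latent nodes. We set
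\begin{equation}\label{eq:const}
\kappa=\frac{\theta^2}{4K^2},\qquad\delta=\frac{\kappa}{50K^4},\qquad M=\log u=\delta^{-3}.
\end{equation}

\subsection{Dimension-Free Separation}

In the next two results, $j,k\in V$ are distinct and $D$ is a set of at most $2/\delta$ observed nodes.

\begin{proposition}[A parent leaves a deficit]\label{prop:parent}
Under Assumption~\ref{ass:signal}(i)--(iii), if $k\in\pa(j)$, then
\[
\beta_{kj}(D)\ge(\tfrac12+\kappa)\,\mu_{kj}(D)-\delta .
\]
\end{proposition}

\begin{proposition}[A screened non-ancestor leaves none]\label{prop:non}
Under Assumption~\ref{ass:signal}, suppose that $k$ is neither a member of $D\cup\{j\}$ nor an ancestor of a member. Suppose also that $Q_k(Y_a>M,\ Y_D\le M)\le2\delta$ for every $a\in P\cup(\an(j)\cap V)$. Then
\[
\mu_{kj}(D)\ge(1-\delta)K^{-2},\qquad\beta_{kj}(D)\le\tfrac12\mu_{kj}(D)+11K^2\delta .
\]
\end{proposition}

Proposition~\ref{prop:parent} holds for every $D$, so a poor greedy choice cannot hide a parent. Proposition~\ref{prop:non} asks only that no single further node would remove much tail mass. Together they make a search over conditioning sets unnecessary.

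\subsection{Exact Recovery in High Dimensions}

\begin{theorem}[Ancestor recovery under latent confounding]\label{thm:anc}
There is a constant $c_0=c_0(K,\theta)$ with the following property. Under Assumption~\ref{ass:signal}, for $\gamma\in(0,1)$ and $n\ge c_0\log(p/\gamma)$ independent observations, the ancestor stage satisfies
\[
\PP\bigl(A\text{ is a causal order of }V\text{ and }\widehat\an(j)=\an(j)\cap V\text{ for all }j\in V\bigr)\ge1-\gamma .
\]
Given the ranks, it uses $O_{K,\theta}(np^2+p^3)$ operations. If (iv) is dropped, the stage may stop early, but with probability at least $1-\gamma$ every listed node $j$ follows its ancestors in $V$ and has $\widehat\an(j)\supseteq\an(j)\cap V$.
\end{theorem}

If no edge is paralleled by a longer path, as in a river tree, the DAG is the transitive reduction of the ancestral relation. Without latent nodes, the edge stage removes this restriction.

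\begin{theorem}[Exact DAG recovery]\label{thm:dag}
There are constants $N,c_1,c_2,c_3$, depending only on $(K,\theta)$, such that under Assumption~\ref{ass:signal} with no latent nodes, Algorithm~\ref{alg} returns the true DAG with probability at least $1-\gamma$ whenever $n\ge c_3\log(p/\gamma)$. On this event it uses $O_{K,\theta}(np^2+p^3)$ operations, given the ranks.
\end{theorem}

\begin{proposition}[Optimality in $p$]\label{prop:lower}
If $n\le\log_2\lfloor p/2\rfloor-1$, every estimator of the ancestral relation errs with probability greater than $1/2$ on some model that satisfies Assumption~\ref{ass:signal} and has no latent nodes.
\end{proposition}

\section{Conclusion}\label{sec:concl}

Reliable transmission is not needed for causal direction to be visible in extremes. When it fails, the exponent measure may lose the direction, but the ordinary values observed during contained extremes retain it. In max-linear networks a greedy procedure extracts this information at the optimal order in the dimension.

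The finite-sample results have three limitations. The constant $c_0$ is exponential in a power of $K/\theta$ and $c_3$ is larger still, so \eqref{eq:const} is not a practical tuning rule, and we report no numerical study. The dimension-free analysis uses a dominant path and is therefore specific to maxima. Finally, with latent nodes we recover ancestors, but not edges that parallel longer paths. Polynomial dependence on signal strength, a dimension-free theory for sums, and unreliable confounders without proxies remain open.

\appendix

\section{Proof of Proposition~\ref{prop:fail} (One Unreliable Edge)}

As the variables grow, $Y_1\sim X_1$ and $Y_2\sim\omega X_2$. Given $Y_1>u$, we have $C=0$ and $X_2=\epsilon_2$ with probability $q$. Otherwise $X_2=cX_1$ with probability tending to one. Given $Y_2>u$, the exceedance is due to $\epsilon_2$ with probability tending to $\omega$, and then $X_1$ has its unconditional law in the limit. Otherwise $X_2=cX_1$.

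(a) Given $Z_i>0$, the variable $Z_i$ is standard exponential. Each predictor is $1$-Lipschitz, and its value at zero is arbitrary. So $R^\star_{j\mid i}(u)$ is within one of $\inf_b\EE[|Z_j-b|\mid Z_i>0]$. By the preceding paragraph, $-Z_j/\log u$ converges in conditional law to a Bernoulli variable, with mean $q$ if $i=1$ and $\omega$ if $i=2$. It is uniformly integrable, because $Z_j\ge-\log u$ and $\EE[Z_j^+\mid Z_i>0]\le u\EE Z_j^+=1$. Its least absolute deviation therefore converges to that of the Bernoulli law.

(b) Adding the contributions of the two innovations gives
\[
\lim_{u\to\infty}u\,\PP(Y_1>u/a\text{ or }Y_2>u/b)=qa+\omega b+\max\{(1-q)a,(1-\omega)b\}.
\]
This function determines the exponent measure and is invariant under exchanging $(a,q)$ with $(b,\omega)$. The reversed model has failure probability $\omega$, and its counterpart of $\omega$ is $1/\{1+(1-\omega)/(cq\omega)\}=q$.

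(c) The first paragraph gives $\Gamma_{21}=1-\omega/2$ and
\[
\Gamma_{12}=1-q+q\,\EE F_2(\epsilon_2)=1-q+q\Bigl(\frac q2+\frac{1-q}{2+c}\Bigr).
\]
The difference $\Gamma_{12}-\Gamma_{21}$ is continuous in $c$. It tends to $(1-q)/2>0$ as $c\to0$ and to $q^2/2-q<0$ as $c\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:ident} (Identifiability)}

\begin{proof}[Proof of Lemma~\ref{lem:ko}]
Let $\Lambda$ be the value of $X_k$ when all innovations equal one. Then $X_k\le\Lambda\max_s\epsilon_s$ and $G_{sk}\le\Lambda$. Each $f_j$ lies between the maximum of its arguments and a constant multiple of it, and gains along a path are independent. Hence $\EE\Lambda^\alpha<\infty$. Since $w^\alpha\PP(X_k>w\mid C)$ is at most a constant times $\Lambda^\alpha$, dominated convergence lets us take the limit with the gains fixed.

On $\{X_k>w\}$ some innovation exceeds $w/\Lambda$, and two do so with probability $O(w^{-2\alpha})$. Fix $s$ and all innovations other than $\epsilon_s$. By homogeneity and continuity, $X_k/\epsilon_s\to G_{sk}$ as $\epsilon_s\to\infty$. If $H_s$ meets $B$, then $X_B\le x$ fails for large $\epsilon_s$. Otherwise $X_B$ does not involve $\epsilon_s$. A second use of dominated convergence shows that the limit in the lemma is
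\begin{equation}\label{eq:jump}
\sum_s\lambda_s\EE[G_{sk}^\alpha;\ H_s\cap B=\emptyset,\ X_B\le x].
\end{equation}
The event $\{H_s=H\}$ is the intersection of two events. The first is that all of $H$ is reached from $s$ along positive gains inside $H$. The second is that all gains from $H$ to its complement vanish. On their intersection, $G_{sk}$ is a function of the gains inside $H$, and $X_B$ solves the system with $H$ deleted. The first event and $G_{sk}$ involve only the gain vectors of nodes in $H$. The second event and $X_B$ involve only the gain vectors and innovations of nodes outside $H$. Independence gives the stated factorization.
\end{proof}

This proof remains valid if some gains vanish identically. Taking $B=\emptyset$ shows that $w^\alpha\PP(X_k>w)\to\sigma_k:=\sum_s\lambda_s\EE G_{sk}^\alpha$.

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Each event $\{U_a\le t\}$ equals $\{X_a\le x\}$ for a finite level $x$ that tends to infinity as $t\uparrow1$. We may thus work on the original scale, where the limit in \eqref{eq:indiff} is the sum in Lemma~\ref{lem:ko} divided by $\sigma_k$.

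(a) Let $H$ contribute to that sum. It contains no observed ancestor of $B$, because these lie in $B$. If it contained a latent ancestor of $B$, then by Assumption~\ref{ass:sem}(iv) it would contain a proxy or all children of that node, and so would meet $B$. Hence $\PP^H(X_B\le x)=\PP(X_B\le x)$. Since $H_k$ never meets $B$, the constant in \eqref{eq:indiff} is at least $\lambda_k/\sigma_k$.

(b) With independent gains, $\PP^H$ is obtained by setting the nodes of $H$ to zero, which can only decrease $X_B$. Let $k\in\an(j)$ with $j\in B$. For every contributing $H$,
\[
\lim_{x\to\infty}x^\alpha\PP^H(X_j>x)\le\sigma_j-\lambda_k\EE G_{kj}^\alpha<\sigma_j .
\]
So any mixture of these laws is stochastically smaller than the law of $X_B$ and differs from it.

(c) Restrict the model to the ancestral set $B\cup\{k\}$. Only $H=\{k\}$ can contribute, and we are done if $\nu_k(\{k\})=0$. Otherwise fix a causal order. Let $l$ be the first child of $k$ in $B$, and let $B_0$ be the set of nodes of $B$ before $l$. By \eqref{eq:jump},
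\[
\lim_{x\to\infty}\lim_{w\to\infty}w^\alpha\PP(X_l>w,\ X_{B_0}\le x)=\lambda_l+\lambda_k\EE C_{kl}^\alpha ,
\]
because only shocks at $l$ and $k$ can reach $l$ while avoiding $B_0$, and both always avoid $B_0$. Under $\PP^{\{k\}}$ the same limit is $\lambda_l$. The two laws therefore differ.

With independent gains, (a) and (b) show that $B\supseteq P$ is ancestral if and only if it is indifferent to every $k\in V\setminus B$. Without latent nodes, (a) and (c) show that the ancestral sets are those obtained from $V\cup P$ by repeatedly removing a node of $V$ to which the remainder is indifferent. In both cases the copula determines the ancestral sets. Finally, for distinct $i,j\in V$, we have $i\in\an(j)$ if and only if every ancestral set containing $j$ contains $i$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:parent} and~\ref{prop:non} (Separation)}

We use the inequality of \citet{Harris60}: two bounded functions of finitely many independent real random variables have non-negative covariance if both are non-decreasing, or both non-increasing, in every coordinate.

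\paragraph{Marginal bounds.}
Write $y_a=1/(1-F_a)$. A union bound over sources gives $\PP(X_a>x)\le K/x$. Also $X_a\ge\epsilon_a$, so $F_a(x)\le x$ and $\PP(X_a>x)\ge\PP(\epsilon_a>x)\ge1/\{K\max(x,1)\}$. Hence
\begin{equation}\label{eq:marg}
x/K\le y_a(x)\le1+2Kx,\qquad\PP(\epsilon_a>x)\ge K^{-2}\PP(X_a>x).
\end{equation}
Let $x_a$ solve $y_a(x_a)=M$, and let $m$ be a median of $X_j$. Then $(M-1)/(2K)\le x_a\le KM$ and $1/2\le m\le2K$. The weight in \eqref{eq:Q} is $\psi(X_k)$, where
\[
\psi(x)=\frac{\min\{y_k(x),u\}-1}{\log u}\le\frac{2Kx}{\log u}.
\]
We write $X_j^H$ for $X_j$ after deletion of the nodes in $H$, with $X_j^H=0$ if $j\in H$. We abbreviate $\mu_{kj}(D)$ and $\beta_{kj}(D)$ to $\mu$ and $\beta$.

\paragraph{The dominant path.}
Paths may consist of one node. For a path $\pi$ starting at $s$, its \emph{partial value} $v_h$ at $h\in\pi$ is $\epsilon_s$ times the product of its gains up to $h$. Its \emph{value} $v(\pi)$ is the last partial value. Let $\xi_\pi$ consist of $\epsilon_s$ and the gains on $\pi$. Fix an ordering of all paths, and let $\Pi$ be the first path of maximal value ending at $k$.

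Along $\Pi$ we have $X_h=v_h$, since a larger value at $h$ would give a larger value at $k$. Given $\xi_\pi$, the event $\{\Pi=\pi\}$ is decreasing in all remaining variables. If $s$ is the first node of $\Pi$, put $T_a=\epsilon_sG_{sa}\le X_a$. This is what the shock responsible for $X_k$ transmits to $a$. Call a path \emph{high} if $\sum_{h\in\pi}1/v_h\le\delta/(2K)$.

\begin{lemma}[Separation of scales]\label{lem:scale}
For every node $a$, we have $Q_k(1/2<T_a\le KM/\theta)\le\delta$. Moreover, $Q_k(\Pi\text{ is not high})\le\delta$.
\end{lemma}

\begin{proof}
For $0<b<b'$, sum over the first node of $\Pi$ and use $z\varphi_s(z)\le1/z$:
\[
Q_k(b<T_a\le b')\le\frac{2K}{\log u}\sum_s\EE[\epsilon_sG_{sk};\ b<\epsilon_sG_{sa}\le b']
\le\frac{2K^2\log(b'/b)}{\log u}.
\]
Since $\log(2KM/\theta)\le4\log(1/\delta)\le2/\delta$, the first probability in the lemma is at most $4K^2\delta^2\le\delta$. For $h\in\Pi$ we have $X_k/X_h\le G_{hk}$, so $\psi(X_k)\sum_{h\in\Pi}1/v_h\le2KS_k/\log u$. By Markov's inequality the second probability is at most $4K^3\delta^2\le\delta$.
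\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:parent}]
We have $X_j\ge\max(X_j^{\{k\}},C_{kj}\epsilon_k)$, and the two terms are independent. Also $\PP(C_{kj}\epsilon_k>m)\ge\theta\,\PP(\epsilon_k>2K/\theta)\ge2\kappa$. Thus $1/2\le(1-2\kappa)\PP(X_j^{\{k\}}\le m)$. Every path $\pi$ ending at $k$ therefore satisfies
\[
\PP(X_j^\pi\le m)\ge\PP(X_j^{\{k\}}\le m)\ge\tfrac12+\kappa .
\]
On $\{\Pi=\pi\}$, a path to $j$ through a node $h\in\pi$ has value at most $X_hG_{hj}=v_hG_{hj}\le T_j$. So on this event $X_j=\max(X_j^\pi,T_j)$.

Condition on $\xi_\pi$. The events $\{\Pi=\pi,\ Y_D\le M,\ T_j\le m\}$ and $\{X_j^\pi\le m\}$ are both decreasing. The second is independent of $\xi_\pi$, and on the first the weight $\psi(X_k)=\psi(v(\pi))$ is fixed. Apply Harris's inequality, integrate over $\xi_\pi$ and sum over $\pi$ to get
\[
\beta\ge(\tfrac12+\kappa)\,Q_k(Y_D\le M,\ T_j\le m).
\]
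Since $T_j\le X_j$, the last probability is at least $\mu-Q_k(m<T_j\le x_j)$, which is at least $\mu-\delta$ by Lemma~\ref{lem:scale}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:non}]
Put $D'=D\cup\{j\}$, so $|D'|\le3/\delta$. The innovation $\epsilon_k$ is independent of $X_{D'}$, and $\psi$ is non-decreasing. By \eqref{eq:marg} and $\EE\psi(X_k)=1$,
\[
\mu\ge\EE\psi(\epsilon_k)\,\PP(Y_{D'}\le M)\ge K^{-2}(1-|D'|/M)\ge K^{-2}(1-\delta).
\]
To bound $\beta$, we approximate the weight by a function of the cascade of one shock, and then show that this cascade rarely meets the nodes that matter for $X_j$.

\emph{Step 1: reduction to one cascade.}
Call a path \emph{$s$-strong} if it starts at $s$ and all its partial values exceed one. A high path from $s$ is $s$-strong. For a path $\pi$ from $s$ to $k$, define two events.
\begin{itemize}
\item $\Omega_\pi$: the path $\pi$ is high, $\Pi=\pi$, and $X_a\le x_a$ for all $a\in D'$.
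\item $\tilde\Omega_\pi$: the path $\pi$ is high, it is the first path of maximal value among the $s$-strong paths to $k$, and no $s$-strong path to a node $a\in D'$ has value above $x_a$.
\end{itemize}
Then $\Omega_\pi\subseteq\tilde\Omega_\pi$. Fix $\xi_\pi$ with $\pi$ high. The event $\tilde\Omega_\pi$ is decreasing in the remaining variables.

Set $\ell_a=v_a$ for $a\in\pi$, and $\ell_a=x_a$ for $a\in D'\setminus\pi$. For $a\in\pi\cup D'$, consider the paths that start at some $b\ne s$, end at $a$, and have no node on $\pi$ except possibly $a$. Let $\zeta_a$ be the maximum over these paths of $\max(\epsilon_b,1)$ times the product of the gains, or zero if there is none. The $\zeta_a$ do not involve $\xi_\pi$ and are increasing in the other variables. Since $\PP\{\max(\epsilon_b,1)\ge z\}\le1/z$ for all $z>0$, we have $\PP(\zeta_a\ge\ell_a)\le\EE S_a/\ell_a$. So the decreasing event $E=\{\zeta_a<\ell_a\text{ for all }a\in\pi\cup D'\}$ satisfies
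\[
\PP(E^c\mid\xi_\pi)\le\frac\delta2+\frac{6K^2}{\delta(M-1)}\le\delta .
\]

We claim that $\tilde\Omega_\pi\cap E\subseteq\Omega_\pi$. Take a path $\pi'$ that ends at $a\in D'\cup\{k\}$ and is not $s$-strong. Let $b$ be its last node with partial value at most one. If there is no such node, let $b$ be its first node, which then differs from $s$. Let $h$ be the first node of $\pi'$, from $b$ onwards, that lies in $\pi\cup\{a\}$. The partial value of $\pi'$ at $h$ is below $\ell_h$. Indeed, if $b=s$ then $h=s$ and this value is at most one, and otherwise it is at most $\zeta_h$.

If $h\notin\pi$, then $h=a\in D'$ and $v(\pi')<x_a$. If $h\in\pi$, replace the part of $\pi'$ up to $h$ by that of $\pi$. This gives an $s$-strong path to $a$ of strictly larger value. On $\tilde\Omega_\pi\cap E$ it follows that $X_a\le x_a$ for $a\in D'$, and that every path of maximal value to $k$ is $s$-strong. Hence $\Pi=\pi$, which proves the claim.

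Harris's inequality now gives $\PP(\Omega_\pi\mid\xi_\pi)\ge(1-\delta)\PP(\tilde\Omega_\pi\mid\xi_\pi)$. With sums over paths from $s$ to $k$, define
\[
W_s=\sum_\pi\psi(v(\pi))\one_{\Omega_\pi},\qquad\tilde W_s=\sum_\pi\psi(v(\pi))\one_{\tilde\Omega_\pi}.
\]
Then $W_s\le\tilde W_s$ and $\sum_sW_s=\psi(X_k)\one\{\Pi\text{ high},\ Y_{D'}\le M\}$ almost surely. The latter has mean at most $\mu\le1$, so
\begin{equation}\label{eq:close}
\sum_s\EE(\tilde W_s-W_s)\le\frac{\delta}{1-\delta}\le2\delta .
\end{equation}

\emph{Step 2: independence outside the cascade.}
Let $J_s$ be the set of endpoints of $s$-strong paths. If $\tilde W_s>0$, then $s\in J_s$. For a set $H\ni s$, the variable $\tilde W_s\one\{J_s=H\}$ is determined by $\epsilon_s$ and the gains on edges starting in $H$. It is therefore independent of $X_j^H$. Moreover,
\[
X_j^H\le X_j\le\max\bigl(X_j^H,\ \max_{a\in H}X_aG_{aj}\bigr).
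\]
Thus $\PP(X_j^H\le m)\le1/2+\sum_{a\in H}\iota_a$, where $\iota_a=\PP(X_aG_{aj}>m)$. By acyclicity $X_a$ and $G_{aj}$ are independent, so $\iota_a\le2K\,\EE G_{aj}$. Hence $\sum_a\iota_a\le2K^2$, and $\iota_a=0$ unless $a\in\an(j)\cup\{j\}$. Lemma~\ref{lem:scale} and \eqref{eq:close} yield
\begin{equation}\label{eq:beta}
\beta\le\delta+\sum_s\EE[\tilde W_s;X_j\le m]
\le\frac\mu2+2\delta+\sum_a\iota_a\sum_s\EE[\tilde W_s;a\in J_s].
\end{equation}

\emph{Step 3: the cascade rarely meets a given ancestor.}
Let $a\in\an(j)\cup\{j\}$. If $W_s>0$ and $a\in J_s$, then $T_a>1$. By \eqref{eq:close} and Lemma~\ref{lem:scale},
\[
\sum_s\EE[\tilde W_s;a\in J_s]\le3\delta+Q_k(Y_{D'}\le M,\ X_a>KM/\theta).
\]
If $a$ is observed, put $a'=a$. If $a$ is latent, Assumption~\ref{ass:signal}(iv) provides an observed child $a'\in P\cup\an(j)\cup\{j\}$ with $C_{aa'}\ge\theta$. In both cases $X_a>KM/\theta$ forces $Y_{a'}>M$. The last probability is therefore zero if $a'=j$, and at most $2\delta$ otherwise. Substituting in \eqref{eq:beta} gives $\beta\le\mu/2+2\delta+10K^2\delta\le\mu/2+11K^2\delta$.
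\end{proof}

\section{Proof of Theorem~\ref{thm:anc} (Ancestor Recovery)}

\begin{lemma}[Concentration of ranks]\label{lem:rank}
For every $d\ge1$ and $\eta>0$ there is $c=c(d,\eta)$ such that, if $n\ge c\log(p/\gamma)$, the following holds with probability at least $1-\gamma$. Every rectangle involving at most $d$ coordinates of $U$ has rank-based empirical probability within $\eta$ of its probability.
\end{lemma}

\begin{proof}
Fix a grid of mesh $t$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart90} states that an empirical distribution function deviates by more than $t$ with probability at most $2e^{-2nt^2}$. So, for $n\ge1/t$, all normalized ranks lie within $2t$ of the corresponding $U$-values, except with probability $2pe^{-2nt^2}$. By Hoeffding's inequality, all grid rectangles in at most $d$ coordinates have $U$-frequencies within $t$ of their probabilities, except with probability $O_{d,t}(p^de^{-2nt^2})$. On these events, compare a rectangle with inner and outer grid rectangles whose endpoints are moved by between $2t$ and $3t$. The margins are uniform, so the total error is at most $(6d+1)t$. Take $t$ small.
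\end{proof}

We have $Q_k(E)=(\log u)^{-1}\int_1^u\PP(Y_k>t,E)\,dt$, and likewise for $\hat Q_k$. Hence, for a suitable $c_0$, Lemma~\ref{lem:rank} gives an event of probability at least $1-\gamma$ on which every statistic of the ancestor stage with $|D|\le2/\delta$ has error at most $\delta$. We work on this event.

The total mass of $\hat Q_k$ is at most $(n+1)/n\le2$, by comparison of a Riemann sum with its integral. Each addition to $D_k$ lowers $\hat Q_k(Y_{D_k}\le M)$ by more than $\delta$. Thus $|D_k|\le2/\delta$ throughout.

If $k\in\pa(j)$, Proposition~\ref{prop:parent} gives $\hat\beta\ge(1/2+\kappa)\hat\mu-3\delta$. When $\hat\mu\ge1/(2K^2)$ we have
\begin{equation}\label{eq:gap}
\kappa\hat\mu/2\ge\kappa/(4K^2)>12K^2\delta,
\end{equation}
so the two conditions in \eqref{eq:test} cannot both hold. A node therefore always fails against each of its parents in $V$. By induction, $A\cup P$ stays ancestral and $\widehat\an(j)\supseteq\an(j)\cap V$ for $j\in A$. This argument does not use (iv), and proves the last assertion of the theorem.

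Now assume (iv), and suppose inductively that $\widehat\an(a)=\an(a)\cap V$ for all $a\in A$. Then $\mathcal C_k$ consists of the members of $A\cup P$ other than $k$ and its descendants. This set only grows, so $D_k\subseteq\mathcal C_k$. Let $j\in V\setminus A$ have all its observed parents in $A$; such a node exists if $A\ne V$. If $k\ne j$ is not an ancestor of $j$, then $P\cup(\an(j)\cap V)\subseteq\mathcal C_k$. By the stopping rule for $D_k$, Proposition~\ref{prop:non} applies. It gives
\[
\hat\mu\ge(1-\delta)K^{-2}-\delta\ge1/(2K^2),\qquad\hat\beta\le\hat\mu/2+12K^2\delta .
\]
By \eqref{eq:gap}, $j$ passes against $k$. So the algorithm does not stop early. The node it selects fails against all its observed parents and against no non-ancestor, and hence its ancestor set is computed correctly.

Each $D_k$ changes at most $2/\delta$ times, and after a change all statistics indexed by $k$ are recomputed in $O(np)$ operations. Each of the at most $p$ rounds needs $O(p^2)$ further operations. \qed

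\section{Proof of Theorem~\ref{thm:dag} (Exact DAG Recovery)}\label{app:dag}

Fix any causal order. Let $\mathcal A_j$ be generated by the innovations and incoming gains of the nodes before $j$. Put $g_j=\EE[U_j\mid\mathcal A_j]$, which is a function of $X_{\pa(j)}$, and $\rho_j=U_j-g_j$. A prime denotes the system in which $\epsilon_i$ is replaced by an independent copy $\epsilon_i'$.

\begin{lemma}[An edge can act alone]\label{lem:edge}
For each $d\ge1$ there is $b_d=b_d(K,\theta)>0$ with the following property. Let $i\in\pa(j)$ and $i\in I\subseteq\{1,\dots,j-1\}$, with $|I|\le d$. There is an event of probability at least $b_d$ on which $X'_{I\setminus\{i\}}=X_{I\setminus\{i\}}$ and $U_j'-U_j\ge b_d$. If $I=\{i\}$, also $U_i'-U_i\ge b_d$ on this event.
\end{lemma}

\begin{proof}
Put $\tau=2(d+1)K/\theta$ and $z=3\tau/\theta$. By Markov's inequality, with probability at least $\theta/2$ the gains satisfy $C_{ij}\ge\tilde G_{ij}+\theta$ and $\sum_{a\in I\cup\{j\}}S_a\le\tau$. Given such gains, impose three independent conditions:
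\begin{itemize}
\item $\epsilon_sG_{sa}\le2\tau$ for all $s\notin I$ and $a\in I\cup\{j\}$;
\item $\epsilon_a-(z+1)G_{ia}\in(1,2]$ for all $a\in I\setminus\{i\}$;
\item $\epsilon_i\in[z,z+1/3]$ and $\epsilon_i'\in[z+2/3,z+1]$.
\end{itemize}
The first has probability at least $1/2$ by a union bound. The probabilities of the others are bounded below in terms of $(K,\theta,d)$ by Assumption~\ref{ass:signal}(i).

For $a\in I\setminus\{i\}$, the innovation $\epsilon_a$ exceeds both $\epsilon_iG_{ia}$ and $\epsilon_i'G_{ia}$, so $X_a'=X_a$. Its contribution to $j$ satisfies
\[
\epsilon_aG_{aj}\le(z+1)\tilde G_{ij}+2\tau\le z\tilde G_{ij}+3\tau\le zC_{ij}.
\]
Hence $X_j=C_{ij}\epsilon_i$ and $X_j'=C_{ij}\epsilon_i'$. These lie in $[3\tau,(z+1)\tau]$ and differ by at least $\theta/3$. If $I=\{i\}$, also $X_i=\epsilon_i$ and $X_i'=\epsilon_i'$. Finally, for any node $a$ and $2K\le x<x'$,
\[
F_a(x')-F_a(x)\ge\PP(x<\epsilon_a\le x')\,F_a(x)\ge\frac{x'-x}{2Kxx'},
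\]
which transfers these gaps to the uniform scale.
\end{proof}

\paragraph{Screening.}
Let $i\in\pa(j)$, and let $\mathcal B$ be generated by all gains and all innovations except $\epsilon_i$. Given $\mathcal A_i$, the variables $\EE[U_i\mid\mathcal B]$ and $\EE[U_j\mid\mathcal B]$ have non-negative covariance by Harris's inequality. Therefore
\[
\EE[\rho_iU_j]\ge\EE\,\mathrm{Cov}(U_i,U_j\mid\mathcal B)=\tfrac12\EE[(U_i'-U_i)(U_j'-U_j)]\ge b_1^3/2=:c_1,
\]
where the product is non-negative by monotonicity. The $\rho_a$ are orthogonal and have norm at most one, so Bessel's inequality gives $\sum_a(\EE[\rho_aU_j])^2\le1$. Thus at most $d:=\lceil16/c_1^2\rceil$ nodes $a$ have $\EE[\rho_aU_j]\ge c_1/4$. In particular $|\pa(j)|\le d$.

\paragraph{Omitting a parent.}
Take $i$ and $I$ as in Lemma~\ref{lem:edge}, and let $E=\{X'_{I\setminus\{i\}}=X_{I\setminus\{i\}}\}$. Given $\mathcal A_j$ and $\epsilon_i'$, the event $E$ is determined and $U_j'-U_j$ does not change sign. So, for every bounded measurable $h$,
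\[
2\,\EE|g_j-h(X_{I\setminus\{i\}})|\ge\EE[|g_j'-g_j|;E]=\EE[|U_j'-U_j|;E]\ge b_d^2 .
\]
It follows that
\begin{equation}\label{eq:omit}
\EE(g_j-g_{j,I\setminus\{i\}})^2\ge b_d^4/4=:c_2 .
\end{equation}

\paragraph{Discretization.}
A union bound over sources gives $F_j(e^tx)-F_j(x)\le Kt/x$, and $F_j(e^tx)\le e^tx$. The increment is thus at most $(Kte^t)^{1/2}$. So $g_j$ changes by at most this amount when the logarithm of each parent changes by at most $t$.

The $N$ cells of a parent correspond to disjoint intervals on the original scale. For $t<1$, those not contained in $[t,K/t]$ have total probability at most $2t+2/N$. At most $t^{-1}\log(K/t^2)$ of the others have logarithmic length above $t$, and each has probability $1/N$. For $I\subseteq\{1,\dots,j-1\}$, the variable $g_{j,I}$ is the $L^2$ projection of $g_j$ on functions of the cell of $U_I$. Taking $t$ small and then $N$ large, both depending only on $(K,\theta)$, we obtain
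\begin{equation}\label{eq:disc}
\|g_j-g_{j,I}\|_2\le\eta:=\min(c_1,c_2)/8\qquad\text{whenever }\pa(j)\subseteq I\subseteq\{1,\dots,j-1\}.
\end{equation}

\paragraph{Graph-level conclusion.}
With $\Delta$ ranging over the cells of $U_I$,
\[
s_{ij}(I)=\EE[U_iU_j]-\sum_\Delta\frac{\EE[U_i;\Delta]\,\EE[U_j;\Delta]}{\PP(\Delta)},
\]
and $r_j(I)$ is the same expression with $i=j$. Each expectation is an integral of rectangle probabilities. The map $(x,y,z)\mapsto xy/z$, with $0/0=0$, is uniformly continuous on $0\le x,y\le z\le1$. By Lemma~\ref{lem:rank} and Theorem~\ref{thm:anc}, we can choose $c_3$ so that, with probability at least $1-\gamma$, the ancestor stage succeeds and all these statistics with $|I|\le d$ have error at most $\eta$. The accuracy holds for all $i$, $j$ and $I$ at once, so it applies to the estimated order.

Suppose inductively that the parents of all nodes before $j$ have been found. By \eqref{eq:disc}, each screening statistic is within $c_1/4$ of $\EE[\rho_iU_j]$. Hence $\pa(j)\subseteq I_j$ and $|I_j|\le d$. For sets $I$ of earlier nodes, $r_j(I)=\EE\rho_j^2+\|g_j-g_{j,I}\|_2^2$. By \eqref{eq:omit} and \eqref{eq:disc}, removing $i$ from $I_j$ raises the empirical risk by at most $\eta^2+2\eta<c_2/2$ if $i\notin\pa(j)$, and by at least $c_2-\eta^2-2\eta>c_2/2$ if $i\in\pa(j)$. So $\widehat\pa(j)=\pa(j)$. The stage evaluates $O(p^2)$ statistics, each in $O_{K,\theta}(n)$ operations. \qed

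\section{Proof of Proposition~\ref{prop:lower} (Optimality)}

Form $\lfloor p/2\rfloor$ disjoint pairs, and orient each by an independent fair coin. Take unit Fr\'echet innovations, and gains equal to zero or one with equal probability. Assumption~\ref{ass:signal} holds for every orientation. Reveal the gain of each pair in each observation to the estimator. With probability $2^{-n}$, independently across pairs, all $n$ gains of a pair vanish, and then the data are independent of its orientation. The average probability of recovering all orientations is therefore at most $(1-2^{-n-1})^{\lfloor p/2\rfloor}\le e^{-1}<1/2$. \qed

\end{document}
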